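# A fixed list of candidates for approximate directional stationary points of DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Difference-of-Convex (DC) programs $\min\,(g-h)$ whose two components may both be nonsmooth. We show that the candidates for an approximate directional stationary point can be fixed before $h$ is known. For every proper lower semicontinuous convex $g$ on $\mathbb R^n$ and every $0<\varepsilon\le L$, there are a set $S$ of at most $\big(Cn^5\log^5(2nL/\varepsilon)\,L/\varepsilon\big)^n$ points and a function $a:S\to\mathbb R$ with the following property. If $h$ is convex and $L$-Lipschitz and $g-h$ is bounded below, then at every minimizer of $a-h$ over $S$ the derivative of $g-h$ is at least $-\varepsilon$ in all unit directions. The constant $C$ is absolute, and the exponent $n$ is optimal.

The proof rests on a simultaneous form of Ekeland's variational principle for $N$ functions, in which the size of the perturbation grows only polylogarithmically in $N$. We also analyze a randomized step. If the conjugate of $g$ is finite everywhere and $h$ is convex and $L$-Lipschitz, a single convex subproblem with a slope drawn uniformly from the ball of radius $L+\varepsilon$ gives such a stationary point with probability at least $(\varepsilon/(L+\varepsilon))^n$. This bound is sharp.

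## 1. Introduction

Many nonsmooth nonconvex models are written as DC programs
$$(P)\qquad \min\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\}.$$
Throughout, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and convex, so that it may carry convex constraints, and $h:\mathbb R^n\to\mathbb R$ is convex. The DC Algorithm (DCA) replaces $h$ by an affine minorant and solves the resulting convex program; see [15]. It aims at critical points, where $\partial g(x)\cap\partial h(x)\neq\emptyset$. Such a point may still admit a descent direction. A point that admits none is called *directional stationary*.

Pang, Razaviyayn and Alvarado [19] obtained directional stationary limit points when $h$ is a finite maximum of smooth convex functions. Lu, Zhou and Sun [16] treated certain infinite suprema. Randomized methods for finite maxima are given by Feng and Yuan [8] and by Niu [18]. Greenstein and Hallak [10] proved almost sure stationarity of limit points for locally Lipschitz, directionally differentiable objectives. Finite-time guarantees of various kinds appear in [1, 11, 18], under smoothness assumptions on the first component.

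The closest work is that of Le Thi, Huynh and Pham Dinh [14], which allows any continuous convex $h$. Their method covers a set of subgradients of $h$ by small balls, solves at most one convex program for each ball, and keeps the best solution. The radii tend to zero, and the conclusion concerns limit points.

Their scheme raises a natural question. For a prescribed accuracy, can a single comparison among roughly one candidate per ball suffice? Such candidates would depend on $g$ and on the range of slopes, but not otherwise on $h$.

Polyhedral approximation [3, 5, 20] gives finite lists of this kind for approximating the optimal *value*. It does not control stationarity, because a point of almost optimal value can lie on a steep slope or on a kink of $h$. In fact the obvious candidates can all fail, however fine the covering is (Section 3.1). We prove that suitable candidates nevertheless exist for every $g$.

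**Our contributions.** Call $x$ *$\varepsilon$-directional stationary* if $f'(x;v)\ge-\varepsilon\|v\|$ for all $v$.

i) *A list that does not depend on $h$.* Suppose that a set of slopes $Y\subseteq\operatorname{dom}g^*$ is covered by $N$ balls of radius $\varepsilon/(C\log^5(2N))$ centered in $Y$. We construct a set $S$ of at most $2N$ points, with numbers $a(x)$, from $O(N^2)$ exactly solved convex programs that do not involve $h$. For every finite supremum $h$ of affine functions with slopes in $Y$, each minimizer of $a-h$ over $S$ is $\varepsilon$-directional stationary (Theorem 3.5). Thus $(P)$ reduces to a polyhedral DC program whose size is independent of the conditioning of $g$ and of the size of its domain.

ii) *A simultaneous variational principle.* Take $N$ proper lsc functions, bounded below on a complete metric space. We find one function with Lipschitz constant $C\theta\log^5(2N)$ whose addition makes all of them, and all their $\theta$-Lipschitz modifications, attain their minima in one set of at most $2N$ points (Theorem 3.1).

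iii) *Optimality.* For $L$-Lipschitz $h$ with $f$ bounded below, and for fixed $n$, the list has $(L/\varepsilon)^n$ points up to logarithmic factors. This order is necessary for fixed lists, and for all deterministic methods that choose their queries to $h$ in advance. The factor $\log^5(2N)$ in ii) cannot be replaced by $o(\log N)$ (Section 3.4).

iv) *A sharp bound for one random slope.* For $g^*$ finite everywhere and $h$ Lipschitz, we determine the worst-case probability that one convex subproblem with a uniformly random slope returns an $\varepsilon$-directional stationary point (Theorem 4.1).

To our knowledge, even the existence of a finite list as in i) is new. Perturbations that produce minimizers for countably many functions at once are known; see [4, 22]. Those results do not place the minimizers of a continuum of functions in a finite set.

Several of our tools are borrowed. Nested penalties go back to Borwein and Preiss [2]. Exponentially distributed shifts are used to separate near-ties in online learning [13] and in graph decomposition [17]. Section 4 adapts the Alexandrov–Bakelman–Pucci contact-set argument [9, §9.1].

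**Organization of the paper.** Section 2 collects definitions. Section 3 proves the variational principle, applies it to $(P)$, and gives the lower bounds. Section 4 treats random slopes, and Section 5 concludes.

## 2. Background on approximate stationarity and coverings

The norm on $\mathbb R^n$ is Euclidean. Closed balls are written $B[x,r]$, and $B=B[0,1]$. The conjugate of $g$ is $g^*$, and $\operatorname{Lip}\varphi$ is the Lipschitz constant of $\varphi$. Logarithms are in base 2. The letters $C,C_1,C_2,\dots$ and $c_0,c_1,c_2$ denote positive absolute constants.

**Proposition 2.1.** *Let $x\in\operatorname{dom}g$ and $\varepsilon\ge0$. Then $x$ is $\varepsilon$-directional stationary if and only if $\partial h(x)\subseteq\partial g(x)+\varepsilon B$. This holds whenever*
$$f(x)\le f(\xi)+\varepsilon\|\xi-x\|\qquad\text{for all }\xi\in\mathbb R^n.\tag{2.1}$$

*Proof.* Put $G=g+\varepsilon\|\cdot-x\|$. Stationarity means $h'(x;\cdot)\le G'(x;\cdot)$. Since $h'(x;\cdot)$ is the support function of $\partial h(x)$, this says that $\partial h(x)\subseteq\partial G(x)=\partial g(x)+\varepsilon B$. For the last assertion, take $\xi=x+tv$ and let $t\downarrow0$. $\square$

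For a nonempty bounded set $Y\subseteq\mathbb R^n$, let $\mathcal H(Y)$ be the class of real-valued functions of the form
$$h(x)=\sup_{y\in Y}\{\langle y,x\rangle-b(y)\},\qquad b:Y\to\mathbb R\cup\{+\infty\}\text{ arbitrary}.$$
Let $\mathcal N(Y,\theta)$ be the least number of closed balls of radius $\theta$, centered in $Y$, that cover $Y$. A volume comparison for a maximal $\theta$-separated subset gives
$$\mathcal N(Y,\theta)\le(3L/\theta)^n\qquad\text{if }Y\subseteq LB\text{ and }0<\theta\le L.\tag{2.2}$$

We use Ekeland's principle [6] in the following form. If $V$ is proper, lsc and bounded below on a complete metric space $(X,d)$, then there is $c\in X$ with $V(z)\ge V(c)-d(z,c)$ for all $z\in X$.

## 3. A fixed list for finding approximate directional stationary points

### 3.1. The standard candidates

The obvious candidates are the solutions $x^i$ of the DCA subproblems $\min\{g(x)-\langle y^i,x\rangle\}$, where the $y^i$ are the centers of a covering. No finite set of slopes works for all $g$.

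Indeed, let $y^1,\dots,y^m\in\mathbb R^2$ be distinct. Choose orthonormal coordinates in which $y^i=(a_i,b_i)$ with distinct $b_i$. Put $s_i=-1/2$ if $a_i\ge0$ and $s_i=1/2$ otherwise. Take $\tau>0$ with $\tau|b_i|\le1/2$ for all $i$, and let
$$g(x)=\tfrac12(\kappa x_1^2+x_2^2),\qquad h(x)=\max_i\{s_ix_1+\tau(b_ix_2-b_i^2/2)\}.$$
Then $h$ is 1-Lipschitz and $x^i=(a_i/\kappa,b_i)$. At $x^i$, piece $i$ exceeds piece $k\ne i$ by
$$(s_i-s_k)a_i/\kappa+\tau(b_i-b_k)^2/2,$$
which is positive for large $\kappa$. So $f$ is differentiable at $x^i$, and its first partial derivative there is $a_i-s_i$. No $x^i$ is $\varepsilon$-directional stationary for any $\varepsilon<1/2$.

The candidates must therefore be positioned relative to one another, in a way that depends on $g$.

### 3.2. The generic scheme: a simultaneous variational principle

**Theorem 3.1.** *For each $N\ge1$ there is a number $K(N)\le C\log^5(2N)$ with the following property. Let $(X,d)$ be a complete metric space, $x^0\in X$ and $\theta>0$. Let $F_1,\dots,F_N:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and bounded below. Then there are a function $\varphi:X\to[0,\infty)$ and finite sets $S_j\subseteq\operatorname{dom}F_j$ with*
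$$\operatorname{Lip}\varphi\le K(N)\theta,\qquad\sum_{j=1}^N|S_j|\le2N,$$
*such that, for every $j$ and every $\theta$-Lipschitz $u:X\to\mathbb R$, the function $F=F_j+u$ satisfies*
$$\min_{S_j}(F+\varphi)=\inf_X(F+\varphi)\le\inf_X\big(F+K(N)\theta\,d(\cdot,x^0)\big).\tag{3.1}$$

The proof divides the family recursively. Each function is assigned to the small balls in which its perturbed minimum might lie. Random offsets make these assignments almost disjoint. Centering the balls around a kind of geometric median makes every nontrivial subfamily smaller by a constant factor, so that the recursion has depth $O(\log N)$.

After dividing the $F_j$ by $\theta$, we may assume that $\theta=1$. Fix
$$\ell=\lceil\log(2N)\rceil,\quad\sigma=120\ell,\quad A=6\ell\sigma,\quad\mu=7A,\quad\eta=(\mu+1)(2\mu+1),$$
and put $K(N)=(2\ell+1)\eta$. These constants have not been optimized.

A *family* will mean a collection $(F_j)_{j\in J}$, with $|J|\le N$, of proper lsc functions bounded below on a nonempty complete metric space $X$. A *reduction* of the family consists of a Lipschitz function $\varphi\ge0$ on $X$ and finite sets $S_j\subseteq\operatorname{dom}F_j$ such that
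$$\forall j\in J\ \ \forall\xi\in X\ \ \exists x\in S_j:\qquad(F_j+\varphi)(x)+d(x,\xi)\le(F_j+\varphi)(\xi).\tag{3.2}$$
Its *size* is $\sum_j|S_j|$. We also set
$$V_j(z)=\inf_{\xi\in X}\{F_j(\xi)+\mu\,d(\xi,z)\}.$$
Each $V_j$ is finite, $\mu$-Lipschitz and bounded below.

---

**Algorithm 1:** Splitting a nonempty family at a center $c\in X$

Write $r=d(\cdot,c)$.

1. For each $j\in J$, choose $p_j\in X$ with
$$F_j(p_j)+(\mu-1)r(p_j)\le V_j(c).\tag{3.3}$$
Let $\mathcal P$ be the set of distinct points obtained.

2. For $p\in\mathcal P$ and $j\in J$, put
$$X_p=\{\xi\in X:\ d(\xi,p)\le r(p)/(2\mu)\},\qquad F_j^p=\big(F_j+\eta\,d(\cdot,p)\big)\big|_{X_p},$$
and compute $m_j(p)=\inf_{X_p}F_j^p\in\mathbb R\cup\{+\infty\}$.

3. Choose rates $\lambda_p\in[4A,6A]$ for $p\in\mathcal P$, and put
$$w_j(p)=\lambda_pr(p)+m_j(p),\qquad W_j=\min_{p\in\mathcal P}\{w_j(p)+3r(p)\},$$
$$J_p=\{j\in J:\ w_j(p)\le W_j+3r(p)\}.$$

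4. Return the subfamilies $(F_j^p)_{j\in J_p}$ on $X_p$, for $p\in\mathcal P$.

---

**Remark 1.** Step 1 is always possible. If $F_j(c)=V_j(c)$, take $p_j=c$. Otherwise $F_j(c)>V_j(c)$, and lower semicontinuity gives $\delta>0$ with $F_j>V_j(c)+\delta$ on $B[c,\delta]$. Any $p_j$ with $F_j(p_j)+\mu r(p_j)\le V_j(c)+\delta$ then has $r(p_j)>\delta$, and so satisfies (3.3).

Since $m_j(p_j)\le F_j(p_j)$ and $6A+3\le\mu-1$, inequality (3.3) gives
$$W_j\le V_j(c).\tag{3.4}$$
In particular $m_j(p)$ is finite for $j\in J_p$, so Step 4 does return families.

**Lemma 3.2.** *The rates can be chosen so that $\sum_{p\in\mathcal P}|J_p|\le e^{1/(5\ell)}|J|$.*

*Proof.* Let $\alpha$ and $\beta_p$, $p\in\mathcal P$, be independent exponential random variables with mean $\sigma$. Put $\lambda_p=5A+\alpha-\beta_p$, and define $w_j$, $W_j$ and $J_p$ by the formulas of Step 3.

Fix $j$ and $p$. If $j\in J_p$, then $w_j(p)$ is finite and
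$$w_j(p)\le w_j(p')+3r(p)+3r(p')\qquad\text{for all }p'\in\mathcal P.$$
Increase $\alpha$ by 4 and $\beta_p$ by 8. This lowers $w_j(p)$ by $4r(p)$ and raises every other $w_j(p')$ by $4r(p')$. Since $r(p)+r(p')>0$ for $p'\ne p$, the point $p$ becomes the unique minimizer of $w_j$.

This translation maps the nonnegative orthant into itself and multiplies the joint density by $e^{-12/\sigma}$. Hence
$$\mathbb P(j\in J_p)\le e^{12/\sigma}\,\mathbb P(p\text{ is the unique minimizer of }w_j).$$
For fixed $j$ the events on the right are disjoint. Therefore $\mathbb E\sum_p|J_p|\le e^{12/\sigma}|J|$.

By Markov's inequality, $\sum_p|J_p|\le e^{24/\sigma}|J|$ with probability at least $1-e^{-12/\sigma}\ge6/\sigma$. The probability that one of the random variables exceeds $A$ is at most
$$(N+1)e^{-6\ell}\le(2e^{-6})^\ell\le1/\sigma.$$
So with probability at least $5/\sigma$ the bound holds and all rates lie in $[4A,6A]$. Finally, $24/\sigma=1/(5\ell)$. $\square$

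**Lemma 3.3.** *The center $c$ can be chosen so that $|J_p|\le\frac23|J|$ for every $p\in\mathcal P\setminus\{c\}$, whatever choices are made in Algorithm 1.*

*Proof.* Let $\bar V=|J|^{-1}\sum_jV_j$. By Ekeland's principle there is $c$ with $\bar V(z)\ge\bar V(c)-d(z,c)$ for all $z$.

Fix $p\in\mathcal P\setminus\{c\}$ and put $t=|J_p|/|J|$. For $j\in J_p$, the inequality $\mu\le\eta$ and (3.4) give
$$V_j(p)\le m_j(p)=w_j(p)-\lambda_pr(p)\le V_j(c)-(4A-3)r(p).$$
For the other indices, $V_j(p)\le V_j(c)+\mu r(p)$. Averaging over $j$ and dividing by $r(p)>0$, we get
$$-1\le-t(4A-3)+(1-t)7A.$$
Thus $t\le(7A+1)/(11A-3)\le2/3$, because $A\ge9$. $\square$

**Lemma 3.4.** *Let $c$ be any center. Suppose that each subfamily returned by Algorithm 1 has a reduction $(\varphi_p,(S_j^p))$ with $\operatorname{Lip}\varphi_p\le\Lambda$ and*
$$\inf_{X_p}(F_j^p+\varphi_p)\le m_j(p)+r(p)\qquad\text{for all }j\in J_p.\tag{3.5}$$
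*Then $(F_j)_{j\in J}$ has a reduction $(\varphi,(S_j))$ with $\operatorname{Lip}\varphi\le\Lambda+\eta$, whose size is at most the sum of their sizes. Moreover, each $S_j$ contains a point $x_j$ with*
$$(F_j+\varphi)(x_j)+r(x_j)\le W_j\le V_j(c).\tag{3.6}$$

*Proof.* Extend $\varphi_p$ to $X$ by $\varphi_p(\xi)=\inf_{z\in X_p}\{\varphi_p(z)+\Lambda d(z,\xi)\}$. The extension is nonnegative and $\Lambda$-Lipschitz. Define
$$\varphi=\min_{p\in\mathcal P}\{\lambda_pr(p)+\eta\,d(\cdot,p)+\varphi_p\},\qquad S_j=\bigcup_{p:\,j\in J_p}S_j^p.\tag{3.7}$$
The bounds on $\operatorname{Lip}\varphi$ and on the size are immediate.

Fix $j$, and let $p$ attain the minimum that defines $W_j$. Then $j\in J_p$. By (3.2) for that subfamily, $F_j^p+\varphi_p$ attains its infimum at some $x_j\in S_j^p$. By (3.5) and (3.7),
$$(F_j+\varphi)(x_j)\le w_j(p)+r(p).$$
Since $r\le2r(p)$ on $X_p$, this and (3.4) prove (3.6).

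To verify (3.2), take $\xi\in X$, and now let $p$ attain the minimum in (3.7) at $\xi$. There are three cases.

(a) Suppose that $\xi\in X_p$ and $j\in J_p$. The reduction of the subfamily provides $x\in S_j^p$ with
$$(F_j^p+\varphi_p)(x)+d(x,\xi)\le(F_j^p+\varphi_p)(\xi).$$
Add $\lambda_pr(p)$ to both sides. The right side becomes $(F_j+\varphi)(\xi)$, and the left side becomes at least $(F_j+\varphi)(x)+d(x,\xi)$. So (3.2) holds.

(b) Suppose that $\xi\in X_p$ and $j\notin J_p$. Then
$$(F_j+\varphi)(\xi)\ge w_j(p)>W_j+3r(p)\ge W_j+r(\xi).$$

(c) Suppose that $\xi\notin X_p$. Then $r(\xi)\le r(p)+d(\xi,p)\le(2\mu+1)d(\xi,p)$. Hence $\varphi(\xi)\ge\eta\,d(\xi,p)\ge(\mu+1)r(\xi)$, and
$$(F_j+\varphi)(\xi)\ge V_j(c)+r(\xi)\ge W_j+r(\xi).$$

In cases (b) and (c), (3.2) holds with $x=x_j$, by (3.6) and the inequality $d(x_j,\xi)\le r(x_j)+r(\xi)$. $\square$

*Proof of Theorem 3.1.* We first prove the following claim by induction on $k\ge0$.

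*Every family with $|J|<(3/2)^k$ on a bounded space $X$ has a reduction of size at most $e^{k/(5\ell)}|J|$ such that $\operatorname{Lip}\varphi\le k\eta$ and*
$$\inf_X(F_j+\varphi)\le\inf_XF_j+\mu\operatorname{diam}X\qquad\text{for all }j\in J.\tag{3.8}$$

If $J$ is empty, take $\varphi=0$. This covers $k=0$. Otherwise, run Algorithm 1 with the center of Lemma 3.3 and the rates of Lemma 3.2.

For $p\ne c$ we have $|J_p|<(3/2)^{k-1}$, so the induction hypothesis applies on $X_p$. It gives (3.5), since $\mu\operatorname{diam}X_p\le r(p)$. If $c\in\mathcal P$, then $X_c=\{c\}$. Here $\varphi_c=0$ and $S_j^c=\{c\}$ form a reduction of size $|J_c|$ that satisfies (3.5).

Lemmas 3.2 and 3.4 now give the required size and Lipschitz constant. Inequality (3.8) follows from (3.6), because $V_j(c)\le\inf_XF_j+\mu\operatorname{diam}X$. This proves the claim.

Now split the original family at $c=x^0$, with the rates of Lemma 3.2. Each $X_p$ is bounded, and $|J_p|\le N<(3/2)^{2\ell}$. Apply the claim with $k=2\ell$ to each subfamily, and then apply Lemma 3.4. We obtain a reduction with $\operatorname{Lip}\varphi\le K(N)$ and size at most
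$$e^{(2\ell+1)/(5\ell)}N\le e^{3/5}N\le2N.$$

Finally, let $u$ be 1-Lipschitz and $F=F_j+u$. Since $u(x)\le u(\xi)+d(x,\xi)$, property (3.2) gives the equality in (3.1). By (3.6), for every $\xi\in X$,
$$(F+\varphi)(x_j)\le V_j(x^0)+u(x^0)\le F(\xi)+(\mu+1)d(\xi,x^0).$$
Since $\mu+1\le K(N)$, this gives the inequality in (3.1). $\square$

### 3.3. Application to DC programs

#### 3.3.1. Case 1: the slopes of $h$ lie in a given set

Let $Y\subseteq\operatorname{dom}g^*$ be nonempty and bounded. Fix $x^0\in\mathbb R^n$ and $\varepsilon>0$.

---

**Algorithm 2:** Finding an $\varepsilon$-directional stationary point in one round

*Preparation, without access to $h$.*

1. Cover $Y$ by balls $B[y^j,\theta]$, $j=1,\dots,N$, with $y^j\in Y$ and $K(N)\theta\le\varepsilon$.
2. Apply Theorem 3.1 to $F_j=g-\langle y^j,\cdot\rangle$ on $\mathbb R^n$.
3. Store $S=\bigcup_jS_j$ and the numbers $a(x)=g(x)+\varphi(x)$, $x\in S$.

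*Given $h$.* Evaluate $h$ on $S$ and return any $x^*\in\operatorname{argmin}_S(a-h)$.

---

Step 1 is possible by (2.2). The functions $F_j$ are bounded below because $y^j\in\operatorname{dom}g^*$.

Let $g_S$ be the polyhedral convex function whose epigraph is the convex hull of $\{(x,t):x\in S,\ t\ge a(x)\}$. Call $x\in S$ a *vertex* of $g_S$ if $(x,a(x))$ is a vertex of this epigraph.

**Theorem 3.5.** *The list $S$ has at most $2N$ points, and the following statements hold.*

(a) *For every $h\in\mathcal H(Y)$, every output $x^*$ of Algorithm 2 satisfies*
$$f(x^*)\le f(\xi)+\varepsilon\min\{\|\xi-x^*\|,\|\xi-x^0\|\}\qquad\text{for all }\xi\in\mathbb R^n.\tag{3.9}$$
*In particular, $x^*$ is $\varepsilon$-directional stationary and $f(x^*)\le f(x^0)$.*

(b) *At every vertex $x$ of $g_S$,*
$$\partial g_S(x)\cap Y\subseteq\partial g(x)+\varepsilon B.$$
*Hence a vertex $x$ that is directional stationary for $g_S-h$ is $\varepsilon$-directional stationary for $g-h$, provided that $\partial h(x)\subseteq Y$.*

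(c) *The preparation requires the exact solution of at most $21N^2$ convex programs, each in at most $n(N+1)$ variables.*

*Proof.* (a) For $y\in Y$, choose $j$ with $\|y-y^j\|\le\theta$. Then $g-\langle y,\cdot\rangle$ differs from $F_j$ by a $\theta$-Lipschitz function. By (3.1), for every $\xi$,
$$\min_{x\in S}\{a(x)-\langle y,x\rangle\}\le g(\xi)-\langle y,\xi\rangle+\min\{\varphi(\xi),\varepsilon\|\xi-x^0\|\}.\tag{3.10}$$
Add $b(y)$ to both sides. Since $h\ge\langle y,\cdot\rangle-b(y)$, the left side is then at least $\min_S(a-h)=f(x^*)+\varphi(x^*)$. Taking the infimum over $y\in Y$ on the right, we obtain
$$f(x^*)+\varphi(x^*)\le f(\xi)+\min\{\varphi(\xi),\varepsilon\|\xi-x^0\|\}.$$
As $\varphi$ is nonnegative and $\varepsilon$-Lipschitz, (3.9) follows. Proposition 2.1 gives stationarity.

(b) If $y\in\partial g_S(x)\cap Y$, then $x$ minimizes $a-\langle y,\cdot\rangle$ over $S$. By (3.10), it minimizes $g+\varphi-\langle y,\cdot\rangle$ over $\mathbb R^n$. It therefore minimizes the convex function $g-\langle y,\cdot\rangle+\varepsilon\|\cdot-x\|$, so $y\in\partial g(x)+\varepsilon B$. The last assertion follows from Proposition 2.1.

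(c) In the recursion, every space after the first is a compact intersection of balls. Every function is $(g-\langle y^j,\cdot\rangle)/\theta$ plus a sum of norm terms, and so is convex.

Consider one call of Algorithm 1. We may take for $p_j$ a minimizer of $F_j+\mu\|\cdot-c\|$ over $X$, and each $m_j(p)$ is the value of a convex program. The center in Lemma 3.3 may be taken to minimize $\bar V$, by solving
$$\min\Big\{\sum_{j\in J}\big(F_j(\xi_j)+\mu\|\xi_j-c\|\big):\ c\in X,\ \xi_j\in X\Big\}.$$
The rates need no further program: the sampling in Lemma 3.2 succeeds after $O(\ell)$ trials on average. So one call uses at most $3|J|^2$ programs.

The first call has $|J|=N$. At depth $i\ge1$, each family that is split has at most $(2/3)^{i-1}N$ members, and together they have at most $2N$ members. The total is at most
$$3N^2+6N^2\sum_{i\ge1}(2/3)^{i-1}=21N^2.\qquad\square$$

**Remark 2.** The number of candidates depends on the covering numbers of $Y$, and not on the ambient dimension. By (3.9), for fixed $h$ and $x^0$, every limit point of the outputs as $\varepsilon\downarrow0$ is a global minimizer of $f$.

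**Remark 3.** The infinite maxima of nonlinear pieces considered in [14] can also be treated. Let $(h_t)_{t\in T}$ be finite convex functions indexed by a metric space $(T,d_T)$. Assume that each $g-h_t$ is bounded below and that $\operatorname{Lip}(h_t-h_s)\le d_T(t,s)$. Suppose that $T$ is covered by $N$ balls of radius $\theta\le\varepsilon/K(N)$, with centers $t_j$. The proof of (a), with $F_j=g-h_{t_j}$, gives one list of at most $2N$ points for all real-valued functions $h=\sup_t\{h_t-b(t)\}$. The programs in the preparation need no longer be convex.

#### 3.3.2. Case 2: $h$ is an arbitrary Lipschitz convex function

**Theorem 3.6.** *Let $g$ be proper, lsc and convex, and let $0<\varepsilon\le L$. There are a set $S\subseteq\operatorname{dom}g$ with*
$$|S|\le\Big(C_2\,n^5\log^5\Big(\frac{2nL}{\varepsilon}\Big)\frac L\varepsilon\Big)^n$$
*and a function $a:S\to\mathbb R$ such that the following holds for every $L$-Lipschitz convex $h$ with $\inf(g-h)>-\infty$. Every minimizer of $a-h$ over $S$ is $\varepsilon$-directional stationary for $g-h$. So is every vertex of $g_S$ that is directional stationary for $g_S-h$.*

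*Proof.* Put $Y=LB\cap\operatorname{dom}g^*$. For $h$ as in the statement, $\operatorname{dom}h^*\subseteq LB$ and $g^*\le h^*-\inf(g-h)$. Hence $\operatorname{dom}h^*\subseteq Y$. It follows that $h=h^{**}\in\mathcal H(Y)$ and that $\partial h(x)\subseteq Y$ for all $x$. If $Y$ is empty, there is no such $h$ and nothing to prove.

Let $t=2nL/\varepsilon\ge2$ and $\theta=\varepsilon/\big(C_1(n\log t)^5\big)$, with $C_1\ge1$. Put $N=\mathcal N(Y,\theta)$. We have $n\log t\le t^2$ and $L/\varepsilon\le t$, so (2.2) gives
$$\log(2N)\le n\log(6C_1t^{11})\le\big(11+\log(6C_1)\big)\,n\log t.$$
Choose $C_1$ so large that $C(11+\log(6C_1))^5\le C_1$. Then $K(N)\theta\le\varepsilon$. Theorem 3.5 applies, and $|S|\le2(3L/\theta)^n$. This is the stated bound with $C_2=6C_1$. $\square$

### 3.4. Optimality of the bounds

**Proposition 3.7.** *Let $g=\frac12\|\cdot\|^2$.*

(a) *A set that contains an $\varepsilon$-directional stationary point for every $h\in\mathcal H(Y)$ has at least $\mathcal N(Y,2\varepsilon)$ points. For $Y=LB$, it has at least $(L/\varepsilon)^n$ points.*

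(b) *Consider a deterministic method that fixes $M$ points, learns $h$ on arbitrarily small neighborhoods of them, and then outputs any point of $\mathbb R^n$. Let $0<\varepsilon\le c_1L$. If the output is $\varepsilon$-directional stationary for every $L$-Lipschitz convex $h$, then $M\ge(c_1L/\varepsilon)^n$.*

*Proof.* (a) For $h=\langle y,\cdot\rangle$, the $\varepsilon$-directional stationary points form the ball $B[y,\varepsilon]$. So the balls of radius $\varepsilon$ around the points of the set cover $Y$. Recentering these balls in $Y$ gives the first bound, and comparing volumes gives the second.

(b) By scaling, assume that $L=1$. Let $q(x)=\|x\|^2/4$ on $B$, and $q(x)=\|x\|/2-1/4$ elsewhere. Let $\Psi(z)=z_1\chi(\|z\|)$, where $\chi$ is a fixed smooth function equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. The gradient of $\Psi$ and the operator norm of its Hessian are bounded by an absolute constant $C_3\ge1$. Put $c_1=1/(12C_3)$ and $R=6C_3\varepsilon\le1/2$.

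Suppose that $M<(c_1/\varepsilon)^n=(2R)^{-n}$. By comparison of volumes, some $y\in\frac12B$ is at distance greater than $R$ from every query. Define
$$h_0=q+\tfrac12\langle y,\cdot\rangle,\qquad h_1=h_0+3\varepsilon R\,\Psi\big((\cdot-y)/R\big).$$
The added term is supported in $B[y,R]\subseteq B$. Its gradient has norm at most $1/4$, and its Hessian has norm at most $1/2$. Thus $h_0$ and $h_1$ are convex and 1-Lipschitz, and they agree near every query.

The function $g-h_0$ is $\frac12$-strongly convex with minimizer $y$, so its $\varepsilon$-directional stationary points lie in $B[y,2\varepsilon]$. On that ball $\|\nabla h_1-\nabla h_0\|=3\varepsilon$. Hence no output is correct for both functions. $\square$

The next proof adapts the girth argument that is standard for low-diameter graph decompositions.

**Proposition 3.8.** *Any numbers $K(N)$ with the property in Theorem 3.1 satisfy $K(N)\ge c_2\log N$ for infinitely many $N$.*

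*Proof.* By [7], for arbitrarily large $N$ there is a connected 4-regular graph with $N$ vertices and girth $\gamma\ge c_0\log N$. Let $I$ be its vertex set and $\rho$ its path metric.

Let $X=I\times I$. Two distinct points of $X$ are at distance 1 if their first coordinates differ, and at distance $1/(16N)$ otherwise. For $j\in I$, put $F_j(p,j')=\rho(j,p)/4$ if $j'=j$, and $F_j(p,j')=+\infty$ otherwise.

Take $\theta=1$. Suppose that $\varphi$ and $(S_j)$ are as in Theorem 3.1, with $\operatorname{Lip}\varphi\le K$ and $8K+2<\gamma$. Fix $j_0\in I$ and put $\psi(p)=\varphi(p,j_0)$. Since $K\le N$, we have $|\varphi(p,j)-\psi(p)|\le1/16$ for all $p$ and $j$.

Order the vertices, and let $\pi(i)$ be the first minimizer of $\rho(i,\cdot)/4+\psi$. Comparison with $p=i$ gives $\rho(i,\pi(i))\le4K$. The map $\pi$ is constant along a shortest path from $i$ to $\pi(i)$: each step lowers the value of $\pi(i)$ by $1/4$, and lowers no other value by more. So every class of $\pi$ induces a connected subgraph of radius at most $4K$. By the girth assumption, this subgraph is a tree.

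Consequently, more than $N$ of the $2N$ edges join different classes. The girth assumption also prevents a vertex from having two neighbors in one class other than its own. Hence there are more than $2N$ distinct points $x=(\pi(i),j)$ with $i$ adjacent to $j$.

For such a point, $\pi(i)$ minimizes $\rho(j,\cdot)/4+\psi$ up to an error of $1/2$. Therefore
$$(F_j+\varphi)(x)\le\min(F_j+\varphi)+5/8.$$
With $u=d(\cdot,x)$, the point $x$ is then the unique minimizer of $F_j+u+\varphi$, so $x\in S_j$. This contradicts $\sum_j|S_j|\le2N$. Hence $K\ge(\gamma-2)/8$. $\square$

## 4. The randomized method: one convex program with a random slope

The randomized algorithms of [14] solve, at each iteration, one convex program chosen at random. Section 3.1 shows that no fixed finite set of slopes is reliable. For each individual problem, however, the successful slopes fill a set of guaranteed volume.

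**Theorem 4.1.** *Suppose that $g^*$ is finite on $\mathbb R^n$, as is the case when $g$ is strongly convex or has a bounded domain. Let $h$ be convex and $L$-Lipschitz, let $\varepsilon>0$, and draw $y$ uniformly from $(L+\varepsilon)B$. With probability at least*
$$\Big(\frac{\varepsilon}{L+\varepsilon}\Big)^n,$$
*the program $\min\{g(x)-\langle y,x\rangle\}$ has a unique solution, and this solution minimizes $f-\langle v,\cdot\rangle$ over $\mathbb R^n$ for some $v\in\varepsilon B$. Such a solution is $\varepsilon$-directional stationary. The bound is attained for $g=\frac12\|\cdot\|^2$ and $h=0$.*

*Proof.* Assume first that $h$ and $g^*$ are $C^\infty$ and that $g^*$ is strongly convex. Then $g$ is $C^\infty$, and $\nabla g=(\nabla g^*)^{-1}$ is a diffeomorphism of $\mathbb R^n$. Since $g^*$ is finite, $g$ grows superlinearly, so $f-\langle v,\cdot\rangle$ has a minimizer for every $v$.

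Let $E$ be the closed set of all such minimizers for $v\in\varepsilon B$. Then $\nabla f(E)=\varepsilon B$. On $E$ we have $0\preceq\nabla^2f\preceq\nabla^2g$, by minimality and by convexity of $h$. The area formula gives
$$\operatorname{vol}(\varepsilon B)\le\int_E\det\nabla^2f\le\int_E\det\nabla^2g=\operatorname{vol}(\nabla g(E)).\tag{4.1}$$
Moreover $\nabla g(E)\subseteq(L+\varepsilon)B$, because $\nabla g=\nabla f+\nabla h$.

In the general case, let $\omega_k$ be an even smooth probability density supported in $\frac1kB$. Put
$$G_k=g^*\!*\omega_k+\tfrac1k\|\cdot\|^2,\qquad g_k=G_k^*,\qquad h_k=h*\omega_k,\qquad f_k=g_k-h_k.$$
Jensen's inequality gives $G_k\ge g^*$ and $h_k\ge h$, so $f_k\le f$. Also $G_k\to g^*$ and $h_k\to h$ locally uniformly, and each $h_k$ is convex and $L$-Lipschitz.

Apply (4.1) to $(g_k,h_k)$, and write $Z_k=\nabla g_k(E_k)$ for the resulting sets. They lie in $(L+\varepsilon)B$ and have volume at least $\operatorname{vol}(\varepsilon B)$. The same is therefore true of the set $Z$ of points that belong to infinitely many $Z_k$.

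Take $y\in Z$ at which $g^*$ is differentiable, which excludes only a null set. The convex program then has the unique solution $x=\nabla g^*(y)$. Gradients of pointwise convergent finite convex functions converge at each point where the limit is differentiable [21, Theorem 24.5]. Hence $x_k:=\nabla G_k(y)\to x$, and
$$g_k(x_k)=\langle y,x_k\rangle-G_k(y)\longrightarrow\langle y,x\rangle-g^*(y)=g(x).$$
Along a subsequence, $x_k$ minimizes $f_k-\langle v_k,\cdot\rangle$, and $v_k\to v\in\varepsilon B$. Since $f_k\le f$, for every $\xi$ we obtain
$$f(x)-\langle v,x\rangle=\lim_k\big(f_k(x_k)-\langle v_k,x_k\rangle\big)\le f(\xi)-\langle v,\xi\rangle.$$
This implies (2.1). Dividing $\operatorname{vol}(\varepsilon B)$ by $\operatorname{vol}((L+\varepsilon)B)$ gives the stated probability.

For $g=\frac12\|\cdot\|^2$ and $h=0$, the solution is $y$ itself. It is $\varepsilon$-directional stationary exactly when $\|y\|\le\varepsilon$. $\square$

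**Remark 4.** Under these assumptions, $\lceil(1+L/\varepsilon)^n\ln(1/\delta)\rceil$ independent slopes produce an $\varepsilon$-directional stationary point with probability at least $1-\delta$. This avoids the logarithmic factors of Theorem 3.6. On the other hand, it concerns one fixed $h$, and it does not identify the successful candidate.

## 5. Conclusion

For DC programs that are bounded below and have a Lipschitz second component, approximate directional stationarity reduces to a finite comparison. The candidates depend only on the first component, the range of slopes and the accuracy. Their number is at most twice a covering number of that range, taken at a radius smaller than the accuracy by a polylogarithmic factor. The principle behind this reduction uses neither convexity nor compactness.

Some questions remain. The best factor in Theorem 3.1 lies between the orders $\log N$ and $\log^5N$. We do not know whether the logarithms in Theorem 3.6 are needed, or whether a list of similar size exists with $a=g$ on $S$. Finally, our lower bounds concern fixed lists and nonadaptive methods only. Adaptive methods can use fewer evaluations, as is known for smooth problems [12].
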